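# A square-root law for spare stacks in robust storage loading with payload constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the strictly robust loading of $n$ items with interval weights into stacks of height at most $b$, subject to payload constraints and no further stacking restrictions. For hard payload constraints, we give a polynomial-time algorithm that exceeds the minimum number $m$ of stacks by $O(\min\{b,\sqrt m\}\log^2 n)$. For soft constraints with a fixed payload factor and fixed $\varepsilon>0$, we show that $\min\{b,\sqrt m\}\operatorname{polylog} n$ spare stacks suffice to come within a factor $1+\varepsilon$ of the best worst-case violation attainable with $m$ stacks. Unless P = NP, neither the exponent of $b$ nor that of $m$ can be lowered when weights are encoded in binary. The bounds for hard constraints also hold for mutual exclusion scheduling on interval graphs.

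Keywords: storage loading; payload restrictions; robust optimization; additive approximation; mutual exclusion scheduling

## 1. Introduction

In a container yard, a ship or a warehouse, a stack is limited both by its height and by the weight that its items can carry. A survey of the resulting loading problems is given in [18]. In [14], Goerigk, Knust and Le model the second limit by payload constraints: an item of weight $w_i$ should carry at most $aw_i$, and any excess counts as a violation. Only an interval is known for each weight, and a strictly robust loading minimizes the total violation in the worst case. The authors develop mixed-integer programs, exact decomposition methods and heuristics. None of these combines a polynomial running time with a bound on solution quality.

Since it is NP-hard to decide whether violations can be avoided, such a bound requires some spare capacity. This paper determines how much. A related question for online stacking by departure times is treated in [20].

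Several classical problems are special cases. If upper weights are read as processing times, hard payload constraints become deadlines, and we have to schedule jobs on few machines with at most $b$ jobs per machine. Without the limit $b$, a 2-approximation is given in [23]. With a common deadline we obtain bin packing with cardinality constraints, which has an asymptotic approximation scheme [12]. For ordinary bin packing, an additive error of $O(\log^2 m)$ is achieved in [17] and $O(\log m)$ in [16], while recent lower bounds exclude constant errors [21] and errors $o(\log^* m)$ [8].

Another special case is mutual exclusion scheduling [1] on interval graphs, in which an interval graph has to be colored so that each color is used at most $b$ times. It is NP-hard for every fixed $b\ge4$ [4]. Coloring optimally and cutting the color classes into pieces gives ratio 2. For the more general bin packing with conflicts on chordal graphs, ratio $7/3$ is obtained in [11]; see also [9]. For $b$ in the input, we know of no earlier guarantee with ratio close to one, either for this problem or for loading with payload constraints.

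We prove the following results for the model without an additional stacking matrix.

- **Hard constraints.** If $m$ stacks allow a loading without violations, one with $m+O(\min\{b,\sqrt m\}\log^2n)$ stacks can be found in polynomial time (Theorem 7).
- **Soft constraints.** For fixed $a$ and $\varepsilon$, a loading with $m+\min\{b,\sqrt m\}\operatorname{polylog}n$ stacks can be found in polynomial time whose worst-case violation is at most $1+\varepsilon$ times the optimum for $m$ stacks (Theorem 9).
- **Lower bounds.** For fixed $a$ and $\varepsilon$, it is NP-hard to find a loading without violations that uses $\max\{b,\sqrt m\}^{1-\varepsilon}$ spare stacks, even if $n\le m^2$. The pattern relaxation has an additive integrality gap of $\Omega(\sqrt m)$ on instances with $b=\Theta(\sqrt m)$ (Theorem 13). These instances use weights of exponential range.

The first and third result also hold for mutual exclusion scheduling on interval graphs. As $n\le bm$, the proportion of spare stacks tends to zero whenever $m$ grows and $b$ is polynomially bounded in $m$.

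The main tool is a rounding theorem (Theorem 5) that respects loads exactly and further additive quantities, such as the height, approximately. Rounding each level separately would lose stacks on each of the $b$ levels. We instead glue partial stacks in $O(\log n)$ rounds, and before each round we shift them so that the ends to be glued lie on a coarse grid of levels.

Several ingredients come from earlier work. Choosing time intervals for jobs and then coloring them is standard in machine minimization [7]. Lemma 3 is an iterated rounding argument in the tradition of [3, 17]; for related treatments of prefix sums, see [2, 5, 10]. The pairing of partial stacks follows the random-mate technique of [19]. Lemma 4 is an analogue, with bounded support, of the convolution property of discrete Gaussians [22].

Section 2 defines the problem and solves its fractional relaxation. Section 3 contains the rounding theorem. The upper and lower bounds are derived in Sections 4 and 5, and Section 6 concludes.

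## 2. Problem formulation

### 2.1. Strictly robust problem

We are given items $I=\{1,\dots,n\}$ with $n\ge2$, a height limit $b\le n$ and a rational payload factor $a>0$. The weight of item $i$ lies in $[\underline w_i,\overline w_i]$, where the bounds are rational, $\underline w_i\ge0$ and $\overline w_i>0$. We write $[x]_+=\max\{x,0\}$. All algorithms are deterministic.

A *pattern* $P=(i_1,\dots,i_k)$ with $k\le b$ describes one stack, listed **from top to bottom**. Its worst-case violation is

$$V(P)=\max_{\underline w\le w\le\overline w}\ \sum_{l=1}^k\Big[\sum_{h<l}w_{i_h}-aw_{i_l}\Big]_+ .$$

A *loading* is a partition of $I$ into patterns. Since the weights vary independently, its worst-case violation is the sum of the values $V(P)$. For $n/b\le m\le n$, let $\mathrm{OPT}(m)$ be the minimum of this sum over loadings with at most $m$ stacks. This is problem (SRI) of [14] when any item may be put on any other. For hard constraints, we ask for the smallest number $m^*$ with $\mathrm{OPT}(m^*)=0$.

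An arbitrary stacking matrix has to be excluded. Feasibility is then NP-complete already for $b=3$ [6], and taking many mutually incompatible copies of an instance shows that even $m^{1-\varepsilon}$ spare stacks do not help.

### 2.2. Worst-case violation of a stack

A *pair* $(i,s)$ consists of an item and a planned load $s\ge0$. It occupies the interval $[s,s+\overline w_i)$, and we refer to points on this axis as *times*. A *planned stack* is a sequence of pairs $(i_l,s_l)$ with $s_l+\overline w_{i_l}\le s_{l+1}$. Its actual upper loads $S_l=\sum_{h<l}\overline w_{i_h}$ satisfy $S_l\le s_l$.

Let $A=\lceil a\rceil$, and for integers $r\ge0$ define

$$u_r(i,s)=\big[s-a\overline w_i+[a-r]_+(\overline w_i-\underline w_i)\big]_+ .$$

This is non-decreasing in $s$, non-increasing in $r$, and constant in $r$ for $r\ge A$. Note that $u_0(i,s)=[s-a\underline w_i]_+$. For a planned stack with $k$ pairs, put

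$$\Phi=\max_{J\subseteq\{1,\dots,k\}}\ \sum_{l\in J}u_{r(J,l)}(i_l,s_l),\qquad r(J,l)=|\{h\in J:h>l\}|.$$

**Lemma 1.** *The worst-case violation of the items of a planned stack is at most $\Phi$, with equality if $s_l=S_l$ for all $l$.*

Proof: By monotonicity it suffices to consider $s_l=S_l$. The violation in scenario $w$ is the maximum over $J$ of $\sum_{l\in J}(\sum_{h<l}w_{i_h}-aw_{i_l})$. For fixed $J$ this is linear in $w$. The coefficient of $w_{i_l}$ is $r(J,l)-a$ for $l\in J$ and is non-negative otherwise. The maximum over $w$ is therefore

$$\sum_{l\in J}\big(S_l-a\overline w_{i_l}+[a-r(J,l)]_+(\overline w_{i_l}-\underline w_{i_l})\big).$$

Deleting the indices with negative terms from $J$ does not decrease the other terms. Hence taking positive parts leaves the maximum over $J$ unchanged. □

Deleting pairs does not increase $\Phi$. Omitting the arguments $(i_l,s_l)$, the definition also gives

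$$\max\Big\{\max_l u_0,\ \sum_l u_A\Big\}\ \le\ \Phi\ \le\ \min\Big\{\sum_l u_0,\ \sum_l u_A+A\max_l u_0\Big\}. \tag{1}$$

For $0\le r\le A$, let $r^+=\min\{r+1,A\}$ and

$$F_r(0)=0,\qquad F_r(l)=\max\{F_r(l-1),\ u_r(i_l,s_l)+F_{r^+}(l-1)\}. \tag{2}$$

By induction, $F_r(l)$ is the maximum of $\sum_{h\in J}u_{r+r(J,h)}(i_h,s_h)$ over $J\subseteq\{1,\dots,l\}$. Thus $F_r(l)\le F_0(k)=\Phi$.

For a pattern $P$ and a unit $U>0$, let $F^U_r(l)$ be the integers obtained from (2) with $\lceil u_r(i_l,S_l)/U\rceil$ in place of $u_r(i_l,s_l)$. The same description shows that

$$0\le F_r^U(l)\le F_0^U(k),\qquad V(P)\le UF_0^U(k)\le V(P)+kU. \tag{3}$$

### 2.3. Fractional loadings

The *pattern relaxation* minimizes $\sum_P\lambda_P$ over weights $\lambda_P\ge0$ on the patterns with $V(P)=0$, such that every item is covered with total weight one. We denote its value by $\mathrm{LP}$.

More generally, a *fractional loading* assigns positive weights to $n^{O(1)}$ non-empty patterns so that the occurrences of each item have total weight one. Here a pattern may contain an item repeatedly, and $V(P)$ is then defined as $\Phi$ with $s_l=S_l$. The *size* of a fractional loading is $\mu=\sum_P\lambda_P$. Note that $\mu\ge n/b\ge1$.

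We use the following result of [15]. Let $f_1,\dots,f_n$ be non-negative linear functions on a polytope $\mathcal Q$. A point maximizing $\min_if_i$ within a factor $1-\delta$ can be computed with $\operatorname{poly}(n,1/\delta)$ calls to an oracle that, for prices $p\ge0$, maximizes $\sum_ip_if_i$ over $\mathcal Q$ within a factor $1-\delta'$, where $\delta'=\Theta(\delta)$. The point is a convex combination of the oracle's answers.

**Lemma 2.** *Let $1/\eta$ be a fixed positive integer and let $Z\ge\mathrm{OPT}(m)$ be given. One can compute a fractional loading of size at most $m+1$ with $\sum_P\lambda_PV(P)\le(1+2\eta)Z$, all of whose patterns satisfy $V(P)\le2Z$. The running time is polynomial if $Z=0$ or if $a$ is fixed.*

Proof: For $Z>0$, put $U=\eta Z/n$ and $B=n/\eta+n$. Call $F_0^U(k)$ the cost of a pattern, and admit the patterns of cost at most $B$. For $Z=0$, put $B=0$ and admit the patterns with $V(P)=0$ at cost zero. Repetitions are allowed in both cases.

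Let $\mathcal Q$ consist of the non-negative weight vectors on admitted patterns with total weight at most $m$ and total cost at most $B$. Let $f_i$ be the coverage of item $i$. By (3), an optimal loading belongs to $\mathcal Q$, so $\max_{\mathcal Q}\min_if_i\ge1$.

To implement the oracle, round the prices down to multiples of $\delta'p_{\max}/(mb)$. This changes the value of any point of $\mathcal Q$ by at most $\delta'p_{\max}$. The optimum is at least $p_{\max}$, since a single item has cost zero.

For every length $l\le b$, every rounded total price and every $z\in\{0,\dots,B\}^{A+1}$, store a pattern of least upper weight among those with this length and price and with $F^U(l)\le z$. Recursion (2) is monotone in the load and in the previous values. Hence such patterns are found by appending one item to the stored patterns of length $l-1$. For $Z=0$ we omit $z$ and append $i$ only if the current upper weight is at most $a\underline w_i$. The table contains a most valuable pattern for every cost bound, and a linear program with two constraints over these patterns completes the oracle.

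Apply the result of [15] with $\delta=\eta/(4n)$ and divide the weights by $1-\delta$. Every item is now covered at least once, the size is at most $m+1$, and the bounds on $V$ follow from (3). Finally, delete surplus occurrences, splitting at most one pattern per item into two. This does not increase any violation. □

The conclusions of Lemma 2 can be checked using (2). We may therefore run its algorithm without knowing whether $Z\ge\mathrm{OPT}(m)$.

## 3. Rounding with labels

### 3.1. Two auxiliary results

Consider disjoint groups of *options*, with a rational probability distribution on each group. Each option carries finitely many *events*. An event names a *counter*, a time and a rational value.

If one option is selected from each group, the *reading* of a counter at time $t$ is the sum of the values of the selected events on that counter with time at most $t$. The *expected reading* refers to the given distributions. A plain sum can be recorded by events at time zero.

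**Lemma 3.** *Suppose that there are $N\ge2$ options, and that the events of each option have total absolute value at most 3. In polynomial time one can select one option per group so that every reading, at every time, is within $O(\log N)$ of its expectation.*

Proof: We maintain a vector $x\in[0,1]^N$ that sums to one on each group, starting with the given probabilities. Readings extend linearly to such vectors. Suppose that $N'>0$ coordinates are fractional. They belong to at most $N'/2$ groups.

For each counter, sort the events of the fractional options by time. Cut this list greedily into *full segments* of total absolute value in $[12,15)$, followed by a remainder of total absolute value less than 12. Altogether there are at most $3N'/12=N'/4$ full segments.

Keep the integral coordinates fixed. Move $x$ to a vertex of the polytope in $[0,1]^{N'}$ on which all group sums and the contributions of all full segments are unchanged. At this vertex at most $3N'/4$ coordinates are fractional. A prefix of a list consists of full segments and a part of one further segment or of the remainder. So every reading changes by at most 15.

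After $O(\log N)$ steps, $x$ is integral. Each step adds only a polynomial number of bits to a common denominator of its coordinates. □

Next, let $\nu\ge1$ be an integer, let $\Delta_1,\dots,\Delta_d$ be odd positive integers, and let $G=\Delta_1\mathbb Z\times\dots\times\Delta_d\mathbb Z$. Let $p_j$ be the distribution of a sum of $\nu$ independent integers, each uniform between $-(\Delta_j-1)/2$ and $(\Delta_j-1)/2$. For $\theta\in\mathbb Z^d$ define

$$\kappa(\theta)=\prod_{j=1}^d\Delta_jp_j(\theta_j).$$

Each coset of $G$ contains at most $\nu^d$ points with $\kappa(\theta)>0$.

**Lemma 4.** *The function $\kappa$ sums to one on every coset of $G$. For any two cosets $G',G''$ and any $v\in\mathbb Z^d$,*

$$\Big|\sum_{\theta\in G'}\kappa(\theta)\kappa(v-\theta)-\sum_{\theta\in G''}\kappa(\theta)\kappa(v-\theta)\Big|\le2\,(2/3)^\nu\sum_j\Delta_j^2. \tag{4}$$

Proof: The distribution $p_j$ is uniform modulo $\Delta_j$, which gives the first claim. Both sums in (4) are therefore products of one-dimensional sums with values in $[0,1]$, and it suffices to treat $d=1$. For $\Delta=1$ there is only one coset, so let $\Delta\ge3$. With $\mathrm e(\xi)=\exp(2\pi\sqrt{-1}\,\xi)$,

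$$\sum_{\theta\in\alpha+\Delta\mathbb Z}\kappa(\theta)\kappa(v-\theta)=\Delta\sum_{k=0}^{\Delta-1}\mathrm e(-k\alpha/\Delta)\sum_{\theta\in\mathbb Z}\mathrm e(k\theta/\Delta)p(\theta)p(v-\theta).$$

The term $k=0$ does not depend on $\alpha$. For $k\ne0$, the inner sum is a Fourier coefficient of $\hat p(\xi+k/\Delta)\hat p(\xi)$, where

$$\hat p(\xi)=\Big(\frac{\sin\pi\Delta\xi}{\Delta\sin\pi\xi}\Big)^\nu .$$

One of $\xi$ and $\xi+k/\Delta$ has distance at least $1/(2\Delta)$ from $\mathbb Z$. Since $|\hat p|\le1$ and $\Delta\sin(\pi/(2\Delta))\ge3/2$, the inner sum has absolute value at most $(2/3)^\nu$. The terms with $k\neq0$ thus contribute at most $\Delta^2(2/3)^\nu$. □

### 3.2. The gluing algorithm

Let $d$ be fixed and let $L_1,\dots,L_d\le n^{O(1)}$ be positive integers. A *labelling* of a pattern $(i_1,\dots,i_k)$ is a sequence $z_0,\dots,z_k$ in $\prod_j\{0,\dots,L_j\}$. The simplest example is $z_l=l$.

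A labelled pattern defines the *placements* $(i_l,S_l,z_{l-1},z_l)$. A placement $(i,s,x,y)$ has a *top end* with time $s$, label $x$ and sign $-1$. It has a *bottom end* with time $s+\overline w_i$, label $y$ and sign $+1$.

A *tolerance* is a vector $\rho$ with $0\le\rho_j\le L_j$. A sequence of placements $(i_l,s_l,x_l,y_l)$ is a *$\rho$-chain* if its pairs form a planned stack and there are integer vectors $\theta_l$ with

$$-\rho\le\theta_l\le\rho,\qquad y_l+\theta_l=x_{l+1}+\theta_{l+1}. \tag{5}$$

Thus the mismatches of the labels do not accumulate along a chain, however long it is. Define $K(\rho)=\prod_jK_j$, where $K_j=L_j+1$ if $\rho_j=0$ and $K_j=(L_j/\rho_j)\log^2n$ otherwise.

Suppose that the patterns of a fractional loading are labelled and divided into classes, where class $c$ has total weight $\mu_c$ and tolerance $\rho^c$. Put $R=\lceil\log_2(2n)\rceil$ and choose $\nu=O(\log n)$ with

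$$2(2/3)^\nu\sum_j(2L_j+1)^2\le1/n.$$

For a class with tolerance $\rho$, let $\Delta_j$ be the largest odd integer with

$$R\nu(\Delta_j-1)/2\le\rho_j. \tag{6}$$

This defines $G$ and $\kappa$ for the class, and the right-hand side of (4) is at most $1/n$.

Algorithm 1 maintains *blocks*, which are sequences of placements. The ends of a block are the top end of its first placement and the bottom end of its last one. Each end is *open* or *closed*. Initially, the ends that are the top or the bottom of their original pattern are closed, and all others are open.

All selections are made by Lemma 3 among $n^{O(1)}$ options, with the counters specified in the proof below. Let $H=O(\log n)$ be an integer bounding the error of all these selections, and put $H'=2H+2$.

**Algorithm 1** Rounding a labelled fractional loading

```
1: Select one placement per item. Each of them is a block.
2: for every class, repeat R times
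3:     Select for each block an active end and a shift θ
       that moves the label of this end into G.
4:     Add θ to all labels of the block.
5:     for every g in G that labels an open active end
6:         Sort the open active bottom ends with label g by time,
           and likewise the open active top ends.
7:         Glue the k-th bottom end to the (k+H')-th top end
           whenever both exist.
8:     Close the active ends that were not glued.
9: return the blocks, with their original labels.
```

**Theorem 5.** *Algorithm 1 runs in polynomial time. It selects one placement per item and partitions the selected placements of each class $c$ into at most*

$$\mu_c+O\big(K(\rho^c)\log^2n\big)$$

*$\rho^c$-chains.*

Proof: For a class and $g\in G$, define the imbalance

$$Y_g(t)=\sum_{\text{open ends with time}\le t}\text{sign}\cdot\kappa(g-\text{label}).$$

We maintain the invariant $|Y_g(t)|\le H'$ for all $g$ and $t$.

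*Initial selection.* The options of an item are its placements, each with the weight of its pattern as probability. For every class we use the counters $Y_g$ and a counter for closed top ends. By Lemma 4, the events of an option have total absolute value at most 3.

The open ends of a pattern come in pairs with equal times, equal labels and opposite signs. So the expected imbalance is zero, and the invariant holds after Step 1. Class $c$ has at most $\mu_c+H$ closed top ends.

*One round.* An option of a block consists of one of its two ends, open or closed, and a shift $\theta\in G-v$, where $v$ is the label of that end. Its probability is $\kappa(\theta)/2$. The chosen end is *active* and the other is *passive*. We use the following counters, all referring to the labels after the shift:

- $X_g(t)$, the sum of the signs of the open active ends with label $g$ and time at most $t$;
- $Y'_g(t)$, the imbalance of the open passive ends;
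- the number of open passive ends.

Again the total absolute value per option is at most 3.

An open end with label $v$ becomes active at $g$ with probability $\kappa(g-v)/2$. The expectation of $X_g(t)$ is therefore $Y_g(t)/2$, and the selection satisfies $|X_g(t)|\le H'/2+H\le H'$.

If the $(k+H')$-th top end at $g$ has time $t$, there are consequently at least $k$ bottom ends at $g$ with time at most $t$. So every gluing in Step 7 joins a bottom end to a top end that is not earlier, and at most $H'$ top ends are closed at $g$. Each block has only one active end. Hence blocks are glued in disjoint pairs, and their pairs continue to form planned stacks.

After the round, the open ends are exactly the open passive ends, so $Y'$ is the new imbalance. Consider an open end with label $v$ whose opposite end has label $v'$. Up to its sign, its expected contribution to $Y'_g$ is

$$\frac12\sum_{\theta\in G-v'}\kappa(\theta)\kappa(g-v-\theta).$$

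By (4), we may replace $G-v'$ by $G-v$ at an error of at most $1/(2n)$. The expression then becomes $\frac12\sum_{g'\in G}\kappa(g'-v)\kappa(g-g')$. Summing over at most $2n$ open ends, the expectation of $Y'_g(t)$ is within 1 of

$$\frac12\sum_{g'\in G}\kappa(g-g')Y_{g'}(t).$$

As the coefficients $\kappa(g-g')$ sum to one, we obtain $|Y'_g(t)|\le H'/2+1+H=H'$. The invariant is preserved.

*The result.* By (6), the total shift of each placement lies between $-\rho$ and $\rho$. Glued ends have equal labels and are shifted together afterwards. This proves (5).

All labels stay in $\prod_j[-\rho_j,L_j+\rho_j]$. The maximality of $\Delta_j$ gives $\Delta_j\ge\rho_j/(R\nu)$, so this box contains $O(K(\rho))$ points of $G$. Thus $O(K(\rho)RH')$ top ends are closed during the rounds.

In each round the number of open ends is halved, up to an additive error $H$. At most $2n/2^R+2H\le2H+1$ open ends remain. Every block has exactly one top end, which gives the stated number of chains. □

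### 3.3. Restoring the height limit

Suppose that one coordinate of the labels is $z_l=l$, with tolerance $\rho$. Summing (5) in this coordinate shows that a chain has at most $b+2\rho$ items. The next lemma removes the excess. We use the fact that intervals covering no point more than $k$ times can be partitioned greedily into $k$ families of disjoint intervals.

**Lemma 6.** *Let $0<\rho\le b/2$. Consider $M$ planned stacks with at most $b+2\rho$ pairs each and at most $n$ pairs in total. Let every pair have a charge in $[0,1]$, with total charge $W$. In polynomial time one can remove pairs so that at most $b$ remain in each stack and the removed pairs*

- *can be arranged in at most $6\rho M/b+O(\log n)$ planned stacks of at most $b$ pairs each;*
- *have total charge at most $4\rho W/b+O(\log n)$.*

Proof: Let $\gamma=\lfloor b/(2\rho)\rfloor\ge b/(4\rho)$. In a stack with $k>b$ pairs, form $k-b$ disjoint groups of $\gamma$ pairs. This is possible since $(k-b)\gamma\le b$.

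Select one pair per group by Lemma 3, with uniform probabilities. One counter records the charge. A second has the events $+1$ at time $s$ and $-1$ at time $s+\overline w_i$, so it counts the selected intervals containing a given time. The expected readings are at most $W/\gamma$ and $M/\gamma$, respectively.

This gives the bound on the charge and a partition of the selected pairs into $M/\gamma+O(\log n)$ planned stacks. At most $2\rho M$ pairs are selected. Cutting these stacks into pieces of at most $b$ pairs therefore adds at most $2\rho M/b$ stacks. □

## 4. Upper bounds

### 4.1. Hard payload constraints

**Theorem 7.** *With $a$ and $b$ as part of the input, one can compute in polynomial time a loading that has no violation in any scenario and uses at most*

$$m^*+O\big(\min\{b,\sqrt{m^*}\}\log^2n\big)$$

*stacks. Moreover, $m^*\le\mathrm{LP}+O(\min\{b,\sqrt{\mathrm{LP}}\}\log^2n)$.*

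Proof: Running Lemma 2 with $Z=0$ for increasing $m$ yields a fractional loading without violations of size $\mu\le m^*+1$. For the second claim, we take an optimal basic solution of the pattern relaxation instead. It remains to round with a loss of $O(\min\{b,\sqrt\mu\}\log^2n)$ stacks.

Every pair $(i_l,S_l)$ of the fractional loading has $u_0=0$. By Lemma 1 and (1), any planned stack made of these pairs has no violation. We use a single class and the labels $z_l=l$.

If $b\le\sqrt\mu$, apply Theorem 5 with $\rho=0$. It gives $\mu+O(b\log^2n)$ stacks of at most $b$ items.

If $b>\sqrt\mu\ge2\log^2n$, take $\rho=b\log^2n/\sqrt\mu$. Then $K(\rho)=\sqrt\mu$, and we obtain $M\le\mu+O(\sqrt\mu\log^2n)=O(\mu)$ chains. Lemma 6 with zero charges restores the height limit using $O(\sqrt\mu\log^2n)$ further stacks.

In the remaining case, $\sqrt\mu<\min\{b,2\log^2n\}$. Select one pair per item by Lemma 3, with the pattern weights as probabilities and the interval counter from the proof of Lemma 6. No time is covered more than $\mu+O(\log n)$ times. Partitioning and cutting gives at most $\mu+O(\log n)+n/b$ stacks, and $n/b\le\mu<2\sqrt\mu\log^2n$. □

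### 4.2. Soft payload constraints

The worst-case violation is not a sum of contributions of single pairs. We control it by including the values of recursion (2) in the labels. A few expensive stacks will be left over, and these are handled by the following lemma.

**Lemma 8.** *For every integer $q\ge2$, the items of a stack with worst-case violation $V$ can be distributed greedily over $q$ stacks with total worst-case violation at most $(2a+2)V/q$.*

Proof: Process the items from top to bottom, and put each at the bottom of a new stack of currently least upper weight. Its new load satisfies $S'_l\le S_l/q$, so $u_0(i_l,S'_l)\le u_0(i_l,S_l)/q$.

If $S_l>2V$, then (1) gives $a\underline w_{i_l}\ge S_l-V>S_l/2\ge S'_l$, and hence $u_0(i_l,S'_l)=0$. Let $k$ be the last index with $S_k\le2V$. Using $u_0\le u_A+a\overline w_{i_l}$ and (1),

$$\sum_{l\le k}u_0(i_l,S_l)\le\sum_{l<k}u_A(i_l,S_l)+aS_k+u_0(i_k,S_k)\le(2a+2)V.$$

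By (1), the new total violation is at most $\sum_lu_0(i_l,S'_l)$. □

**Theorem 9.** *Fix $a>0$ and $\varepsilon>0$. Given an instance and $m$ with $n/b\le m\le n$, one can compute in polynomial time a loading with worst-case violation at most $(1+\varepsilon)\mathrm{OPT}(m)$ that uses at most*

$$m+O\big(\min\{b,\sqrt m\}\,(\log n)^{8\lceil a\rceil+26}\big)$$

*stacks. The implied constant depends on $a$ and $\varepsilon$.*

Proof: Let $1/\eta$ be a sufficiently large integer, depending on $\varepsilon$. By Lemma 1, a positive optimum is at least $1/D$, where $D$ is a common denominator of all $\underline w_i$, $\overline w_i$, $a\underline w_i$ and $a\overline w_i$. It is at most $n\sum_i\overline w_i$.

Run Lemma 2 for $Z=0$ and then for $Z=(1+\eta)^j/D$, $j=0,1,\dots$, until its conclusions hold. This takes polynomially many attempts and gives $Z\le(1+\eta)\mathrm{OPT}(m)$. If $Z=0$, we round as in Theorem 7. Assume that $Z>0$.

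*Classes.* Let $Z_c=(1+\eta)^c\eta Z/(m+1)$ for $c\ge0$, and assign each pattern to the first class with $V(P)\le Z_c$. There are $O(\log n)$ non-empty classes, each with $Z_c\le4Z$, and

$$\sum_c\mu_cZ_c\le\eta Z+(1+\eta)(1+2\eta)Z\le(1+6\eta)Z. \tag{7}$$

*Labels.* In class $c$, put $U=\eta Z_c/b$ and use the labels

$$z_l=\big(l;\ F_0^U(l),\dots,F_A^U(l)\big).$$

By (3), the last $A+1$ coordinates are at most $L=b/\eta+b$. Each of them receives the tolerance $\sigma=b/(A+1)$. Let $\omega_c=\min\{b,\lceil\sqrt{\mu_c}\rceil\}$. The first coordinate receives the tolerance $\rho=0$ if $\omega_c=b$, and $\rho=b/(2\omega_c)$ otherwise. With $\Lambda=(\log n)^{2A+6}$, Theorem 5 yields $M_c\le\mu_c+O(\omega_c\Lambda)$ chains.

*Violation of a chain.* Consider a chain $(i_l,s_l,x_l,y_l)$, $l=1,\dots,k$, of class $c$. Put $\psi(0)=x_1+\theta_1$ and $\psi(l)=y_l+\theta_l$. By (5), $\psi(l-1)=x_l+\theta_l$. Let $\psi_r$ denote the coordinate belonging to $F^U_r$. Since $x_l$ and $y_l$ are consecutive labels of an original pattern,

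$$\psi_r(l)\ge\psi_r(l-1),\qquad \psi_r(l)\ge u_r(i_l,s_l)/U+\psi_{r^+}(l-1)-2\sigma(r^+-r).$$

Here we use that the shifts cancel when the same coordinate occurs on both sides.

It follows that the numbers $U\big(\psi_r(l)+\sigma+2\sigma(A-r)\big)$ are non-negative for $l=0$ and satisfy (2) with "$\ge$" in place of "$=$". They therefore dominate the values $F_r(l)$ of the chain. As $\psi_0(k)\le L+\sigma$, we get

$$\Phi\le U\big(L+2\sigma(A+1)\big)=(1+3\eta)Z_c. \tag{8}$$

*Heights.* If $\rho>0$, apply Lemma 6 to the chains of class $c$, with charges $u_A/Z_c$. Every pair comes from a pattern with $V(P)\le Z_c$, so $u_A\le u_0\le Z_c$. By (1) and (8), the total charge is at most $4M_c$.

Since $\rho M_c/b=O(\omega_c\Lambda)$, both the number of new stacks and their total charge are $O(\omega_c\Lambda)$. By the last bound in (1), their total violation is $O(\omega_c\Lambda)Z_c$. Thus, for a constant $C$, class $c$ now has

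- at most $\mu_c+C\omega_c\Lambda$ stacks, each of height at most $b$;
- total violation at most $\big((1+3\eta)\mu_c+C\omega_c\Lambda\big)Z_c$.

*Small classes.* Call class $c$ large if $C\omega_c\Lambda\le\eta\mu_c$, and small otherwise. By (7), the large classes have total violation at most $(1+4\eta)(1+6\eta)Z$.

A small class satisfies $\eta\mu_c<C(\sqrt{\mu_c}+1)\Lambda$, so $\mu_c=O(\Lambda^2)$. Together, the small classes have $O(\Lambda^2\log n)$ stacks and violation $O(\Lambda^2\log n)Z$. Applying Lemma 8 to each of these stacks with a suitable $q=O(\Lambda^2\log n)$ reduces their total violation to at most $\eta Z$. This requires $O(\Lambda^4\log^2n)$ stacks.

The total number of stacks is at most

$$m+1+O\big(\min\{b,\sqrt m\}\Lambda\log n+\Lambda^4\log^2n\big),$$

and the total violation is at most $\big((1+4\eta)(1+6\eta)+\eta\big)(1+\eta)\mathrm{OPT}(m)$. For small $\eta$ this proves the theorem. □

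## 5. Lower bounds

### 5.1. Interval graphs

In mutual exclusion scheduling on interval graphs, we are given $n$ non-empty intervals $[s_i,e_i)$ and a number $b$. The intervals have to be partitioned into as few sets as possible, each consisting of at most $b$ pairwise disjoint intervals.

**Lemma 10.** *For every fixed rational $a>0$, one can assign weight bounds to the intervals in polynomial time so that a set can be stacked without violation in any scenario if and only if its intervals are pairwise disjoint.*

Proof: Replace the endpoints by their ranks among the distinct endpoints. With $\beta=\max\{3,\lceil2/a\rceil\}$, put

$$\underline w_i=2\beta^{s_i}/a,\qquad\overline w_i=\beta^{e_i}.$$

Then $\underline w_i\le\overline w_i$. If $i$ is above $j$ and $e_i>s_j$, then $\overline w_i\ge3\beta^{s_j}>a\underline w_j$, so a violation can occur.

Conversely, stack disjoint intervals with the leftmost on top. The upper weights above $j$ are distinct powers of $\beta$ not exceeding $\beta^{s_j}$. Their sum is less than $2\beta^{s_j}=a\underline w_j$. □

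We use the notation $m^*$ and $\mathrm{LP}$ for both problems. Theorem 7 and Lemma 10 give the following.

**Corollary 11.** *Mutual exclusion scheduling on interval graphs, with $b$ as part of the input, can be solved in polynomial time with additive error $O(\min\{b,\sqrt{m^*}\}\log^2n)$.*

### 5.2. Hard instances

An instance of *numerical matching* consists of a target $B$ and $D$ lists of $N$ integers $\alpha_{j,p}\in\{0,\dots,B\}$ with total sum $NB$. A solution partitions the entries into $N$ tuples, each containing one entry per list and having sum $B$. For $D=3$ the problem is strongly NP-complete [13]. It is also the starting point of the reduction in [4].

We arrange $k^2$ copies of such an instance so that one spare stack can disturb only about $k$ of them. For an integer $k\ge2$, put

$$C=B+1,\qquad\ell=(N+1)C,\qquad Q=2C+D\ell+1,\qquad T=kQ,$$

$$W_t=kC+t(D\ell+1),\qquad m=k^2N,\qquad b=(k-1)C+2+2D+B.$$

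Note that $T=W_k+kC$. A *strip* is the set of half-open intervals between consecutive members of an increasing list of breakpoints. For $t,c\in\{0,\dots,k-1\}$, *gadget* $(t,c)$ consists of the following strips.

- There are $N$ entry strips with breakpoints $0,1,\dots,(k-1-c)C,\ W_t$.
- For every $j\in\{1,\dots,D\}$ and $p\in\{1,\dots,N\}$ there is a number strip. With $X=W_t+(j-1)\ell$, its breakpoints are
$$X,\quad X+pC,\ X+pC+1,\ \dots,\ X+pC+\alpha_{j,p},\quad X+\ell.$$
- There are $N$ exit strips with breakpoints $W_t+D\ell,\ T-cC,\ T-cC+1,\dots,T$.

Finally, all intervals of gadget $(t,c)$ are moved to the right by $c/(2k)<1/2$.

A number strip has $\alpha_{j,p}+2$ intervals. Within a gadget, an entry strip, one number strip per list and an exit strip form a set of disjoint intervals. If the chosen entries have sum $\Sigma$, this set has size

$$(k-1)C+2+2D+\Sigma=b+\Sigma-B. \tag{9}$$

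In particular, there are $n=bm$ intervals in total.

**Lemma 12.** *If the numerical matching instance has a solution, then $m^*=m$. Otherwise $m^*>m+k/Q$.*

Proof: We always have $m^*\ge n/b=m$. By (9), a solution partitions each gadget into $N$ feasible sets, which proves the first claim.

Now consider a feasible partition into $m+E$ sets. Each of the $T$ points $\frac12,\frac32,\dots,T-\frac12$ lies in exactly $m$ intervals, and so is missed by exactly $E$ sets. Call a set *regular* if it covers all these points. At least $m+E-ET$ sets are regular.

Read a regular set from left to right. Before the displacement by $c/(2k)$, its intervals tile $[0,T)$. Since they are disjoint after the displacement, the index $c$ never decreases along the set.

The breakpoints force the following form. The set starts with $(k-1-c)C$ unit intervals and the last interval of an entry strip of some gadget $(t,c)$. It then crosses $[W_t,W_t+D\ell)$ using at least $2D$ intervals of number strips. It ends with the first interval of an exit strip of a gadget $(t,c')$ and $c'C$ unit intervals, where $c'\ge c$. Its size is therefore at least

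$$(k-1)C+(c'-c)C+2+2D.$$

This exceeds $b$ if $c'>c$. So $c'=c$, and all intervals in between belong to gadget $(t,c)$. We assign the set to this gadget.

Different number strips of a gadget have no inner breakpoint in common. Hence the set contains one complete number strip per list, and by (9) the corresponding entries sum to at most $B$. If $N$ regular sets are assigned to one gadget, they use all entries, so every sum equals $B$ and we have a solution.

If there is no solution, there are thus at most $k^2(N-1)=m-k^2$ regular sets. This gives $E(T-1)\ge k^2$, and hence $E>k/Q$. □

**Theorem 13.** *The following statements hold for mutual exclusion scheduling on interval graphs, and for strictly robust loading with any fixed rational $a>0$ and weights encoded in binary.*

*(a) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $m^*=m$ from*

$$m^*>m+\max\{b,\sqrt m\}^{1-\varepsilon},$$

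*even if $n=bm\le m^2$.*

*(b) There are instances with arbitrarily large $\mathrm{LP}$, with $b=\Theta(\sqrt{\mathrm{LP}})$ and with $m^*-\mathrm{LP}=\Omega(\sqrt{\mathrm{LP}})$.*

Proof: By Lemma 10 it suffices to consider intervals.

(a) Take $D=3$, polynomially bounded $B$, and $k=Q^{\lceil2/\varepsilon\rceil}$. The construction has polynomial size. Both $b$ and $\sqrt m$ are at most $kQ$, so

$$\max\{b,\sqrt m\}^{1-\varepsilon}\le k^{1-\varepsilon}Q\le k/Q.$$

Moreover, $b\le kQ\le k^2\le m$. The claim follows from Lemma 12.

(b) Take $D=N=4$, $B=58$ and the lists

$$\{0,1,8,9\},\quad\{0,1,16,17\},\quad\{0,2,32,34\},\quad\{8,16,32,56\}.$$

Write the first three entries of a tuple as $8x_1+e_1$, $16x_2+e_2$ and $32x_3+e_3$, with $x\in\{0,1\}^3$ and $0\le e_j\le2$. They can be completed to the sum 58 exactly if

$$e\in\{(1,1,0),(0,0,2)\}\quad\text{and}\quad x\in\{(0,0,0),(0,1,1),(1,0,1),(1,1,0)\}.$$

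The fourth entry determines $x$, so a solution would use each of these four vectors $x$ once. Two of its tuples would have the same $e$. Their vectors $x$ agree in one coordinate, so the tuples would share an entry. Hence there is no solution, and $m^*>m+k/Q$.

On the other hand, every entry occurs in exactly two of the eight tuples. In each gadget, give every tuple weight $1/2$, spread evenly over the $N$ copies of the entry and exit strips. This shows $\mathrm{LP}=m=4k^2$. Since $Q$ is constant and $b=\Theta(k)$, the claim follows. □

In the first case of part (a) we have $\mathrm{OPT}(m)=0$. Unless P = NP, no polynomial-time algorithm with that number of spare stacks therefore achieves any finite approximation factor for the worst-case violation. So the exponents of $b$ and $m$ in Theorems 7 and 9 are best possible. By part (b), the bound on the integrality gap in Theorem 7 is tight up to the factor $\log^2n$.

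## 6. Conclusions

We determined the spare capacity that makes strictly robust loading with payload constraints and a height limit tractable. Up to logarithmic factors, $\min\{b,\sqrt m\}$ spare stacks suffice, and no smaller power does unless P = NP. For soft constraints the upper bound requires a fixed payload factor and loses a factor $1+\varepsilon$ in the violation. Bin packing needs only logarithmically many spare bins, so the combination of payload constraints and a height limit is substantially harder.

For $a<1$, Theorems 7 and 13 also apply to the adjustable model of [14] with hard constraints. Two items with intersecting weight intervals may have the same positive weight and then cannot share a stack. The order within a feasible stack is therefore the same in all scenarios, and both models coincide. We leave the adjustable model with $a\ge1$ or with soft constraints open.

The results are asymptotic, and we have not tested the algorithms computationally. It also remains open whether $\log n$ can be replaced by $\log m$, and whether fewer spare stacks suffice when all weights are polynomially bounded.
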